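# Online Distribution Matching with Vanishing Divergence and the Memory It Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, the accuracy of invertible fixed-to-variable length distribution matching is related to the memory of a one-pass encoder and decoder. Arithmetic distribution matching bounds the ratio of actual and target codeword probabilities by a constant. It is shown that for memoryless sources and non-arithmetic memoryless targets, $O(\log n)$ bits of memory attain the smallest possible ratio as the input length $n$ grows. If the source is not uniform, this ratio is one and the unnormalized informational divergence vanishes. For almost every pair of a $k$-letter source and an $m$-letter target, the trade-off with memory is determined up to powers of $\log n$. With $u$ bits at the encoder and $v$ bits at the decoder, both between a constant multiple of $\log n$ and $n$, the least worst-case log-ratio is $u^{-(m-1)/2}+v^{-(k-1)/2}$, and the least divergence is its square. Memory means the logarithm of the number of states. Transition tables and running time are not counted.

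## I. Introduction

A *distribution matcher* encodes a discrete memoryless source (DMS) without loss, so that the codewords resemble the output of a second DMS, the target. Its main application is probabilistic shaping. The quality of a fixed-to-variable (f2v) length matcher is measured by the ratio of the probability that a codeword is sent to the probability that the target assigns to it. The mean logarithm of this ratio is the informational divergence.

Baur and Böcherer [1] introduced arithmetic distribution matching (ADM), which works online. For a binary source and a target $(q,1-q)$, their Proposition 1 confines the ratio to $[1,1/(q(1-q))]$, so the divergence is bounded by a constant. For uniform sources, the divergence is minimized by Tunstall codes [2] and Varn codes [3], which are designed offline. For general sources, the problem is prefix coding with unequal letter costs, and the bounds in [4], [5] are again constants. For fixed output length, the divergence grows logarithmically [6]. The work closest to ours in method concerns Diophantine bounds for variable-to-variable length codes [7] and the trade-off between delay and redundancy [8]. We know of no earlier result on the memory needed to drive the ratio to one.

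The main contribution of this work is that trade-off. Let the source have $k$ letters and the target $m$ letters. For input length $n$, with $u$ bits at the encoder and $v$ bits at the decoder, put

$$\gamma=\min\{u,n\}^{-(m-1)/2}+\min\{v,n\}^{-(k-1)/2}.\tag{1}$$

For almost every source and target, and for $u,v$ at least a constant times $\ln n$, the best worst-case log-ratio is $\gamma$ and the best divergence is $\gamma^2$, up to powers of $\ln n$ (Propositions 1 and 2). Thus the target alphabet sets the memory of the encoder, and the source alphabet sets that of the decoder. For every source and every non-arithmetic target, we also replace the constant of [1] by the asymptotically optimal one, using logarithmic memory (Proposition 3).

Section II defines the model and Section III describes the matcher. Section IV contains the analysis, and Section V evaluates examples. Three longer proofs are in the appendices.

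## II. Fixed-to-Variable Length Matching with Limited Memory

The source $P=(p_1,\dots,p_k)$ and the target $Q=(q_1,\dots,q_m)$ have positive entries, and $k,m\ge2$. Both extend to words by multiplication. We call $Q(y)$ the *mass* of the word $y$, and write

$$\iota(x)=-\ln P(x),\qquad c(y)=-\ln Q(y),\qquad c_b=-\ln q_b.$$

The subscripts min and max denote extreme values over single letters. The entropies of $P$ and $Q$ in nats are $H_P$ and $H$. The *type* of a word is its vector of letter counts. Constants $C$ and the constants in $O(\cdot)$ depend only on $P$ and $Q$.

### A. Interval representation

As in [1], a word $y$ corresponds to an interval $I(y)\subseteq[0,1)$ of length $Q(y)$, which is subdivided by the one-letter extensions of $y$. Let $y^-$ be $y$ without its last letter. The *$\delta$-cells* of an interval $J$ are the words with

$$I(y)\subseteq J,\qquad Q(y)\le\delta|J|<Q(y^-).$$

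They are prefix-free, each has mass above $q_{\min}\delta|J|$, and they cover all but $2\delta|J|$ of $J$.

### B. Informational divergence

A *matcher* $f$ maps the source words of length $n$ one-to-one onto a prefix-free set of target words. For a random source word $X$, define

$$\Delta(x)=\ln\frac{P(x)}{Q(f(x))},\qquad \rho(f)=\max_x e^{\Delta(x)},\qquad D(f)=\mathbb E\,\Delta(X).$$

The quantity $\mathbb E\,e^{-\Delta}=\sum_xQ(f(x))$ is at most one, and

$$D(f)=\mathbb E\big[\Delta+e^{-\Delta}-1\big]+\Big(1-\sum_xQ(f(x))\Big).\tag{2}$$

### C. Memory

A matcher has *memory $(u,v)$*, for integers $u$ and $v$, if it is computed by a deterministic machine with at most $2^u$ states and inverted by one with at most $2^v$ states. Each machine reads its input once, from left to right. The state and the current letter determine the next state and a word, possibly empty, that is appended to a write-only output. The decoder halts on the last letter of the codeword.

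The machines may depend on $n$, $P$ and $Q$. Counters are part of the state. Transition tables and running time are not charged.

### D. Non-arithmetic targets and generic pairs

The target is *non-arithmetic* if $c_1,\dots,c_m$ are not all integer multiples of one number. This holds for all but countably many binary targets.

Let $\|\cdot\|$ be the distance to the nearest integer. Call $\theta\in\mathbb R^d$ *regular* if

$$\inf_{j\ge1}\;j(\ln 2j)^{d+1}\prod_{i=1}^d\|j\theta_i\|>0,\qquad \inf_{z\in\mathbb Z^d\setminus\{0\}}|z|^d(\ln2|z|)^2\,\|z\cdot\theta\|>0.$$

In the unit cube, the sets $\{\prod_i\|j\theta_i\|<\eta\}$ and $\{\|z\cdot\theta\|<\eta\}$ have measure $O(\eta\ln^{d-1}(1/\eta))$ and $O(\eta)$. By the Borel–Cantelli lemma, almost every $\theta$ is regular.

Put $h_a=\ln(p_k/p_a)$ for $a<k$. The pair $(P,Q)$ is *generic* if $h_1\ne0$ and the three vectors

$$\frac{(c_1,\dots,c_{m-1})}{c_m},\qquad \frac{(h_2,\dots,h_{k-1},c_1,c_2)}{h_1},\qquad \frac{(h_1,\dots,h_{k-1},c_1,\dots,c_{m-1})}{c_m}\tag{3}$$

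are regular. The map from $(P,Q)$ to the direction of the vector $(h,c)$ is a diffeomorphism onto an open set of directions, since $\sum_be^{-c_b}=1$ fixes the scale. Hence almost every pair is generic. A pair with a uniform source is never generic.

### E. Preview

ADM loses mass only in its last step, where it replaces an interval by one word inside it. Our matcher narrows intervals for the first $n-L$ letters. It then shares the last interval among all $k^L$ endings almost without waste.

Ratios within $e^{\pm\epsilon}$ require about $1/\epsilon$ source types and $1/\epsilon$ target types to be available. This takes about $\epsilon^{-2/(k-1)}$ source letters and $\epsilon^{-2/(m-1)}$ target letters. Buffering the ending would charge both machines the larger number. We avoid this by passing on bits that say nothing about the type, while holding back the type itself.

## III. The Matcher

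Throughout, $\epsilon>0$ is sufficiently small, $\delta=\epsilon^6$ and $\Lambda=\ln(1/\epsilon)$. Cells are $\delta$-cells unless stated otherwise.

### A. Basic operations

#### 1) Narrow

This is a form of finite-precision arithmetic coding [9] in which small gaps bound the delay, as in [8]. We are given an interval $J$ and symbols $s$ with weights $p(s)\in[e^{-w},\delta^2]$ of sum at most one.

Lay intervals of length $(1-C\delta)p(s)|J|$ side by side into the cells of $J$. Move to a new cell whenever the next interval does not fit. Each cell wastes less than $\delta^2|J|$, so all intervals fit if $C=2+1/q_{\min}$. Shrink each interval to the grid that divides its cell into $\lceil e^w/\delta\rceil$ equal parts. This gives disjoint intervals $J_s$ with

$$|J_s|=(1-O(\delta))\,p(s)|J|.$$

To encode $s$, extend the output to the cell containing $J_s$ and continue with $J_s$. Relative to that cell, $J_s$ is described by two grid points, which take $O(w)$ bits. Later steps need only this relative description.

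The decoder reads until the interval of the word read lies in some $J_s$. Our codewords always pass through such a word within $O(w)$ further letters, so the decoder also needs $O(w)$ bits.

#### 2) Terminate

The *profile* of a family of weights $p(s)$ is the measure with mass $p(s)$ at $-\ln p(s)$ for each $s$. Let $\mu_L$ be the profile of $P$ on words of length $L$, and let $\kappa$ be the profile of $Q$ on letters. Then $U=\sum_{j\ge0}\kappa^{*j}$ is the profile of $Q$ on all words.

Let $\chi$ be the probability density on $(0,1)$ proportional to $\exp(-1/(t(1-t)))$. Let $\psi(t)=\chi(t/\epsilon)/\epsilon$, and let $\tilde\psi$ be the probability density proportional to $e^{-t}\psi(t)$. Define

$$V=H\,U*\psi,\qquad \tilde V=H\,U*\tilde\psi.$$

Unit intervals have bounded $U$-measure. So every measure $\nu$, with total mass $|\nu|$, satisfies

$$V*\nu\le C|\nu|/\epsilon,\qquad \tilde V*\nu\le C|\nu|/\epsilon.\tag{4}$$

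A *pool* is a finite prefix-free set $W$ of target words, with total mass $Q(W)$. The *depth* of a word $y$ relative to $W$ is $\ln(Q(W)/Q(y))$. Let $\lambda_W$ be the profile of the weights $Q(y)/Q(W)$, $y\in W$. The pool is *flat from $t_0$* if its words have depth at most $t_0$ and both $V*\lambda_W$ and $\tilde V*\lambda_W$ lie in $[1-\delta,1+\delta]$ on $[t_0,\infty)$.

**Lemma 1.** *Let $W$ be flat from $t_0$. Let finitely many symbols have weights $p(s)\in[e^{-t_2},e^{-t_1}]$, with at most $Z_0$ distinct values and with profile $\nu$. Put $Z=|W|\,\lceil1+(t_2+1)/c_{\min}\rceil^m$. Suppose that*

- (T1) $V*\nu\le1+\delta$,
- (T2) $t_1\ge t_0+c_{\max}+1$,
- (T3) $Z_0Ze^{-t_1}\le\delta^2$.

*Then there are distinct, prefix-free words $y(s)$, each extending a word of $W$, with*

$$\left|\ln\frac{Q(y(s))}{Q(W)p(s)}\right|\le2\epsilon,\qquad (1-C\epsilon^2)|\nu|-\delta\le\sum_s\frac{Q(y(s))}{Q(W)}\le|\nu|+\delta.$$

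We say that the symbols are *terminated* in $W$. The proof is in Appendix A. It combines Rost's criterion for stopping distributions [10] with the counting of prefix codes by composition [11]. The next lemma, proved in Appendix B, supplies the hypotheses.

**Lemma 2.** *Let $(P,Q)$ be generic. There are integers $u_0\ge\epsilon^{-2/(m-1)}$ and $v_0\ge\epsilon^{-2/(k-1)}$, each within a factor $\Lambda^{O(1)}$ of its lower bound, such that:*

- (a) *$|V-1|\le\delta^2$ and $|\tilde V-1|\le\delta^2$ on $[u_0,\infty)$.*
- (b) *$V*\mu_{v_0}\le1+\delta^2$.*
- (c) *If $\Omega=[a,b)$ has length at most $\epsilon^{-1/(k-1)}$, then $V*(\mu_{v_0}|_\Omega)\le(C/\Lambda)\,\mu_{v_0}([a,\infty))+\delta^2$.*

By (a), a single word is flat from $u_0$, and the cells of any interval are flat from $u_0+O(\Lambda)$.

#### 3) Extract

This is a streaming form of Elias's extractor [12]–[14], with the renormalization of asymmetric numeral systems [15]. It reads either source words, whose depth is $d=\iota$, or extensions of a pool, with depth $d$ relative to the pool.

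The *class* of a word consists of its starting word and the type of the appended letters. For the source, the starting word is empty. Choose $K$ at least as large as all starting depths, and give a class of depth $d$ the bit count

$$N=\max\{0,\lfloor(d-K)/\ln2\rfloor\}.$$

The state is the class together with an index $g\in\{0,\dots,G-1\}$. The number $G$ depends on the class and equals one at the start. Suppose a letter raises $N$ by $j$. The extractor outputs the $j$ lowest bits of $g$ and keeps $\lfloor g/2^j\rfloor$. The indices of the new class enumerate the pairs (last letter, kept value). There are two versions.

- The *upper* extractor allows $\lceil G/2^j\rceil$ kept values. By induction, it maps the words of a class one-to-one into the $G2^N$ pairs (index, output).
- The *lower* extractor allows $\lfloor G/2^j\rfloor$ kept values and discards the other words with their extensions. By induction, it maps the surviving words of a class bijectively onto these pairs.

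Give each pair the weight $e^{-d}$. Rounding occurs only if $j>0$, and it adds or removes weight at most $2^Ne^{-d}\le e^{-K}$ in the new class. We use only $\epsilon^{-O(1)}$ classes. So some $K=O(\Lambda)$ makes the total weight added or removed at most $\delta^2$. Then $G2^Ne^{-d}\le2$ gives $G\le4e^K$, and the extractor needs $O(\Lambda)$ bits.

### B. Encoder

Assume $\epsilon\ge n^{-m}$. Write the input as $x'x''$ with $|x''|=L\le n/2$.

In the *main phase*, the encoder narrows $x'$ in blocks of length $\Theta(\ln n)$, with $\delta/n$ in place of $\delta$. This takes $O(\ln n)$ bits and ends in an interval $J_0$ with $|J_0|=(1-O(\delta))P(x')$.

The *final phase* assigns to the endings $x''$ words $y(x'')$ whose intervals are disjoint and lie in $J_0$. We will obtain

$$\left|\ln\frac{Q(y(x''))}{|J_0|P(x'')}\right|\le3\epsilon,\qquad \sum_{x''}Q(y(x''))\ge(1-C\epsilon^2)|J_0|.\tag{5}$$

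Let the pair be generic. There are three cases. In each, $L\le\epsilon^{-3}$, so losses of $O(\delta)$ per step add up to $O(\epsilon^3)$. In each use of Lemma 1, the numbers $|W|$, $Z_0$ and $t_2$ are at most $\epsilon^{-O(1)}$, while $t_1$ is at least a fixed positive power of $1/\epsilon$. Hence (T3) always holds.

#### 1) The case $m\le k$

Let $L=L_1+v_0$ with $L_1=\lceil u_0/\iota_{\min}\rceil$. The encoder stores $x''$. Let $W_0$ be the cells of $J_0$, and set up the lower extractor on the extensions of $W_0$.

Narrow the first $L_1$ letters of $x''$ into $[0,1)$, in blocks of length $\Theta(\Lambda)$, with the uniform binary distribution in place of $Q$. The cells of the resulting interval $J$ are at most $2/\delta$ bit strings of a common length $N^*$, where $u_0\le N^*\ln2=O(L)$.

Let $W_1$ consist of the extensions of $W_0$ whose depth reaches $d^*=K+N^*\ln2$ for the first time. Let $W$ consist of the surviving words of $W_1$ whose extracted bits begin with a cell of $J$. The extractor only appends bits, so the pools $W$ for different $J$ occupy disjoint parts of $J_0$.

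We check that $W$ is flat. Every infinite extension of $W_0$ passes through $W_1$. Thus $Q(W_1)=Q(W_0)$, and $U*\lambda_{W_1}=U*\lambda_{W_0}$ on $[d^*,\infty)$. By Lemma 2(a), $V*\lambda_{W_1}$ and $\tilde V*\lambda_{W_1}$ are within $\delta^2$ of one on $[d^*+\epsilon,\infty)$. By (4), removing the discarded words changes them by $O(\delta^2/\epsilon)$.

Whether a surviving word belongs to $W_1$ depends only on the extractor state, and in each state every output occurs exactly once. So $W$ contains the same fraction of the surviving words of $W_1$ at every depth. This fraction is the total length of the cells of $J$, which is at most $(2/\delta)2^{-N^*}$. Passing to depths relative to $W$ only translates the profile. It follows that $W$ is flat from

$$K+\ln(2/\delta)+c_{\max}+1=O(\Lambda),$$

and that $Q(W)=(1-O(\delta))|J_0||J|$.

Finally, terminate the last $v_0$ letters in $W$, with weights given by $P$. Condition (T1) is Lemma 2(b), and (T2) holds with $t_1=v_0\iota_{\min}$. Lemma 1 gives (5).

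#### 2) Preparation for $m>k$

Let $L=v_0$. The encoder runs the upper extractor on $x''$. A *message* consists of a type $\tau$ of length $L$, an index, and a bit string of the corresponding length $N$. Its weight is $e^{-\iota(\tau)}$, where $\iota(\tau)$ is the value of $\iota$ on words of type $\tau$. The profile $\mu'$ of all messages is $\mu_{v_0}$ plus a measure of mass at most $\delta^2$, which comes from messages that no input produces.

We will choose integers $w$ and $w_1$ with

$$16u_0\le w=o(v_0),\qquad w/4\le w_1\le w/2.$$

The extracted bits enter a queue. Whenever it holds $w_1+w$ bits, the oldest $w$ bits leave as a *chunk*. A message thus becomes $i$ chunks followed by an *end symbol*, which consists of $\tau$, the index and the contents of the queue. The *stage* $i$ is determined by

$$\iota(\tau)\in\Omega_i=\big[K+(w_1+iw)\ln2,\;K+(w_1+(i+1)w)\ln2\big),$$

and lies in a range $0\le i\le i_{\max}\le v_0$. Put

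$$\nu_i=\mu'|_{\Omega_i},\qquad r_i=|\nu_i|+\delta,\qquad T_i=\sum_{j=i}^{i_{\max}}r_j.$$

Then $T_0=1+O(\epsilon^3)$. Give an end symbol of type $\tau$ and stage $i$ the weight $\pi(\tau)=2^{iw}e^{-\iota(\tau)}$. The set of these symbols does not depend on the preceding chunks. Their profile is a translate of $\nu_i$, and

$$e^{-K}2^{-w_1-w}<\pi(\tau)\le e^{-K}2^{-w_1}.\tag{6}$$

In the next two cases, every message receives a word that satisfies the first part of (5). Moreover, after each sequence of $i$ chunks, the end symbols receive total mass at least

$$|J_0|\,2^{-iw}\big((1-C\epsilon^2)|\nu_i|-C\delta\big).\tag{7}$$

The second part of (5) follows by summing over stages and chunk sequences, and subtracting $O(\delta^2)|J_0|$ for the messages that never occur.

#### 3) The case $k<m<2k$

Let $w=\lceil16u_0+40\sqrt{v_0}\Lambda\rceil$. Since $m-1\le2(k-1)$, we have $w\le\epsilon^{-2/(m-1)}\Lambda^{O(1)}$. Choose $w_1$ so that the window $v_0H_P\pm\sqrt{v_0}\Lambda$ lies in a single $\Omega_i$.

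By Hoeffding's inequality, $\mu_{v_0}$ has mass at most $\delta^2$ outside this window. Lemma 2(b) and (4) give $V*\nu_i\le r_i$ for the stage containing the window. For all other stages, (4) alone gives the same bound.

At stage $i$, cut the current interval, initially $J_0$, in the proportion $r_i:T_{i+1}$. Terminate the end symbols in the cells of the first piece, with weights $\pi(\tau)/r_i$. We have just verified (T1), and (T2) holds because (6) gives $t_1\ge2u_0$. If $i<i_{\max}$, narrow the chunks into the second piece, with weights $2^{-w}$.

The interval at stage $i$ has length $(1+O(\epsilon^3))|J_0|2^{-iw}T_i$. So Lemma 1 gives the first part of (5), and also (7). The encoder uses $O(w+\ln n)$ bits.

#### 4) The case $m\ge2k$

Here the likely endings are spread over many stages, and the mass left between codewords must be used again. Let $w=16u_0$ and $w_1=4u_0$. Since $m-1>2(k-1)$, Lemma 2(c) applies to every $\Omega_i$. Together with (4) and $T_i\ge\delta$, it gives

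$$V*\nu_i\le\tfrac14q_{\min}T_i.\tag{8}$$

Evaluating (8) far to the right and using Lemma 2(a) shows that $\eta_i:=|\nu_i|/T_i\le1/4$.

Put $M_i=(1-C_1\delta)^{i+1}|J_0|2^{-iw}T_i/T_0$ for a large constant $C_1$. A *stage-$i$ pool* is a pool split into two parts $W^0$ and $W^1$ such that

- $M_i/3\le Q(W^0)\le(1/3+\delta)M_i$ and $Q(W^1)\ge2M_i/3$;
- every word has mass in $[2^{-w/2}M_i,\delta M_i]$;
- every word of $W^0$ has mass at least $\delta^2M_i$.

The $(\delta/2)$-cells of $J_0$ can be split into a stage-0 pool. Let $b$ be a least likely target letter. We subdivide each word $y$ of a stage-$i$ pool in two steps. The rule depends only on $i$, on $Q(y)/M_i$, and on the part that contains $y$.

*Step 1, for $y\in W^0$ only.* Let $E_\tau$ be the number of end symbols of type $\tau$ at stage $i$. For each $\tau$, take $\lceil3E_\tau Q(y)/M_i\rceil$ blank symbols of weight $M_i\pi(\tau)/(T_iQ(yb))$. Terminate them all in the pool $\{yb\}$.

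Their profile is a translate of $3\nu_i/(q_{\min}T_i)$, plus a rounding term whose mass is at most $\delta^2$ by (6). So (8) and (4) give (T1), and (6) gives $t_1\ge2u_0$ and hence (T2).

Call the resulting words *slots*. A slot for $\tau$ has mass within a factor $e^{2\epsilon}$ of $M_i\pi(\tau)/T_i$. The total mass of the slots, divided by $Q(y)$, lies between $(1-C\epsilon^2)3\eta_i-\delta$ and $3\eta_i+\delta$.

*Step 2, for $i<i_{\max}$.* Tile the part of $I(y)$ outside the slots by maximal word intervals. A tile is $y$ itself or a one-letter extension of a prefix of a slot. By (6), its mass is at least $2^{-3w/2}M_i\ge2^{-w/2}M_{i+1}$.

Split tiles into their one-letter extensions until all have mass at most $\delta M_{i+1}$. The tiles outside $I(yb)$ then have mass at least $\delta^2M_{i+1}$ each, and at least $Q(y)/2$ together. Let $R_y$ be the total mass of all tiles. Form

$$\lfloor R_y/((1+2\delta)M_{i+1})\rfloor$$

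stage-$(i+1)$ pools greedily. First form all parts $W^0$ from tiles outside $I(yb)$, which uses mass at most $(1/3+\delta)Q(y)$. Then form the parts $W^1$, each of mass at most $(2/3+\delta)M_{i+1}$, from the remaining tiles.

*Counting.* A stage-$i$ pool yields at least $3E_\tau Q(W^0)/M_i\ge E_\tau$ slots for $\tau$. The surplus is at most $3\delta E_\tau+|W^0|$ slots per type, with total mass $O(\delta)M_i$. Assigning the end symbols to slots therefore gives the first part of (5), and also (7).

Next, $\sum_yR_y\ge(1-\eta_i-\delta)M_i$, and $R_y\ge Q(y)/5\ge2^{w/2}M_{i+1}/5$ for each $y$. So the number of new pools is at least

$$(1-C\delta)(1-\eta_i)M_i/M_{i+1},$$

where $C$ does not depend on $C_1$. Since $T_{i+1}/T_i\le1-\eta_i$, this is at least $2^w$ when $C_1\ge C$. We assign one new pool to each chunk.

On a chunk, the encoder extends its output to the word $y$ containing the assigned pool. It remembers $J_0$, the stage, the type of the letters written in the final phase, the part containing $y$, and the number of the pool within $y$. These data determine the new pool relative to $y$ and take $O(w+\ln n)$ bits.

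### C. Decoder

The decoder inverts the main phase with $O(\ln n)$ bits and obtains $J_0$. If $m>k$, it stores the $O(v_0+\ln n)$ remaining letters of the codeword and looks up $x''$.

If $m\le k$, it runs the lower extractor and feeds the bits to the decoder of the binary narrowing. After at most $N^*$ bits, it has written the first $L_1$ letters of $x''$ and knows $J$ and $N^*$. It reads on to depth $d^*$.

The word of $W$ it has now read is identified by a cell of $J$, the extractor state and $O(1)$ surplus bits. In relative form, these take $O(\Lambda)$ bits. The list of all such identifiers and their depths depends only on $N^*$ and the stored descriptions of $J_0$ and $J$. We let the assignment in Lemma 1 depend only on this list. The decoder then stores the remaining $O(v_0)$ letters and looks up the last $v_0$ source letters.

In all three cases, the numbers of bits used by the encoder and the decoder are at most

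$$\epsilon^{-2/(m-1)}\Lambda^{O(1)}+O(\ln n)\qquad\text{and}\qquad\epsilon^{-2/(k-1)}\Lambda^{O(1)}+O(\ln n).\tag{9}$$

## IV. Analysis

### A. Informational divergence

Let $\gamma$ be defined by (1).

**Proposition 1.** *For every generic pair there is a constant $A$ such that, for all sufficiently large $n$ and all $u,v\ge A\ln n$, some matcher with memory $(u,v)$ satisfies*

$$\max_x|\Delta(x)|\le\gamma\ln^A(1/\gamma),\qquad D(f)\le\gamma^2\ln^A(1/\gamma).$$

*Proof.* Let $\epsilon=\gamma\ln^{A_0}(1/\gamma)$, which tends to zero uniformly in $u$ and $v$. If the constant $A_0$ is large, the first terms in (9) are $o(\min\{u,n\})$ and $o(\min\{v,n\})$, and $L=o(n)$. For large $A$, the matcher of Section III therefore has memory $(u,v)$.

The main phase and (5) give $|\Delta(x)|\le4\epsilon$ for every $x$, and $\sum_xQ(f(x))\ge1-C\epsilon^2$. By (2), $D(f)=O(\epsilon^2)$. Take $A>2A_0$. ∎

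**Proposition 2.** *For every generic pair, all sufficiently large $n$ and all $u,v\ge\ln n$, every matcher with memory $(u,v)$ satisfies*

$$\ln\rho(f)\ge\frac{\gamma}{8(\ln n)^{k+m}},\qquad D(f)\ge\frac{\gamma^2}{24(\ln n)^{2(k+m)}}.$$

*Proof.* Let $\epsilon_0=\frac12\gamma(\ln n)^{-k-m}$. Appendix C shows that $\Pr\{|\Delta(X)|\le\epsilon_0\}\to0$, uniformly in $u$, $v$ and $f$. So $|\Delta|>\epsilon_0$ with probability at least $1/2$.

For $|t|\ge\epsilon_0$ we have $t+e^{-t}-1\ge\epsilon_0^2/3$, and (2) gives $D(f)\ge\epsilon_0^2/6$. Since $\mathbb E\Delta\ge0$, we also have

$$\ln\rho(f)\ge\mathbb E\max\{\Delta,0\}\ge\tfrac12\mathbb E|\Delta|\ge\epsilon_0/4.\qquad∎$$

### B. Logarithmic memory

The next result does not assume a generic pair.

**Proposition 3.** *Let $Q$ be non-arithmetic. Put $\rho^*=H/(1-q_{\max})$ if $P$ is uniform, and $\rho^*=1$ otherwise. Every sequence of matchers has $\liminf_n\rho(f_n)\ge\rho^*$. There are matchers with $O(\ln n)$ bits at both machines and $\rho(f_n)\to\rho^*$. If $P$ is not uniform, they also satisfy $\max_x|\Delta(x)|\to0$ and $D(f_n)\to0$.*

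*Proof.* We use the key renewal theorem [16, Ch. XI]: for non-arithmetic $\kappa$ and Riemann integrable $\phi$ with compact support, $U*\phi(t)\to\int\phi/H$ as $t\to\infty$.

Suppose first that $P$ is not uniform. The lower bound follows from $\mathbb E\,e^{-\Delta}\le1$. Fix $\epsilon$, and choose $t^*$ so that $V$ and $\tilde V$ are within $\delta/2$ of one on $[t^*,\infty)$. The cells of every interval are then flat from $t^*+\ln(1/(q_{\min}\delta))$. By (4),

$$V*\mu_L(t)\le1+\delta/2+(C/\epsilon)\,\mu_L([t-t^*,t]).$$

By the central limit theorem, the last term tends to zero uniformly in $t$. So (T1)–(T3) hold for some $L$ that depends on $\epsilon$ but not on $n$. Run the main phase, and terminate the last $L$ letters in the cells of $J_0$. This gives $|\Delta|\le3\epsilon$ with $O(\ln n+L)$ bits. Now let $\epsilon$ decrease slowly with $n$.

Suppose next that $P$ is uniform. Let $B(t)$ be the largest size of a prefix-free set of words with $c(y)\le t$. This is the number of leaves of the tree of such words, that is, the number of words with $t-c_{\min}<c(y)\le t$. With $\phi(s)=e^{-s}$ on $[0,c_{\min})$, we get

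$$B(t)e^{-t}=U*\phi(t)\to(1-q_{\max})/H=1/\rho^*.$$

Every matcher has $k^n\le B(\ln(\rho(f)k^n))$, which proves the lower bound.

For the upper bound, fix $\rho>\rho^*$ and a small $\delta$, and run the main phase. A cell $y$ of $J_0$ has $B(\ln(\rho k^LQ(y)/|J_0|))$ prefix-free extensions of mass at least $|J_0|k^{-L}/\rho$. For a large constant $L$, the cells together supply at least $k^L$ such words. Assigning them to the endings gives ratio at most $(1+O(\delta))\rho$. Let $\rho\to\rho^*$ and $\delta\to0$ slowly. ∎

The renewal count used for uniform sources is familiar from the analysis of Tunstall codes [17]. The point of that case is that logarithmic memory attains it.

### C. Normalized divergence

By the source coding theorem, the expected codeword length is at least $nH_P/\ln m$. For a non-uniform source and a non-arithmetic target, Proposition 3 therefore gives divergence $o(1/n)$ per output letter. The bound in [1] is $O(1/n)$.

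## V. Numerical Examples

The following values are evaluations of the formulas above. The target $(0.3,0.7)$ used in [1] is non-arithmetic, and the bound of [1] on the ratio is $1/0.21\approx4.762$. For a uniform source, Proposition 3 gives the optimal limit $0.6109/0.3\approx2.036$. For every non-uniform source, the limit is $1$.

For generic pairs, the table lists the least divergence at input length $n$ and the memory that is necessary and sufficient to reach it. All entries hold up to powers of $\ln n$.

| $k$ | $m$ | Divergence | Encoder bits | Decoder bits |
|---|---|---|---|---|
| 2 | 2 | $n^{-1}$ | $n$ | $n$ |
| 2 | 4 | $n^{-1}$ | $n^{1/3}$ | $n$ |
| 4 | 2 | $n^{-1}$ | $n$ | $n^{1/3}$ |
| 3 | 4 | $n^{-2}$ | $n^{2/3}$ | $n$ |

## Appendix A: Proof of Lemma 1

Write $\lambda=\lambda_W$. Index the distinct weights by $\alpha$, and let $N_\alpha$ symbols have weight $p_\alpha$. Put $t_\alpha=-\ln((1-7\delta)p_\alpha)$. Let $\nu'$ have mass

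$$\nu'_\alpha=(1+3\delta)(N_\alpha+Z)e^{-t_\alpha}$$

at $t_\alpha$. By (T1), (T3) and (4),

$$V*\nu'\le(1+3\delta)(1-7\delta)(1+2\delta)\le1-\delta.$$

This function vanishes up to $t_1$. By flatness, $V*\nu'\le V*\lambda$ everywhere.

*A stopping rule.* Let $g=\nu'*\psi$ and $a=U*\lambda*\psi-U*g+g$. Then $a\ge g\ge0$, and

$$a=\lambda*\psi+\kappa*\big((1-g/a)\,a\big),\tag{10}$$

where $0/0=0$. Draw a word of $W$ with probability proportional to its mass, and an independent offset $\omega$ with density $\psi$. The *position* of a word is its depth plus $\omega$. At position $t$, stop with probability $g(t)/a(t)$. Otherwise append a letter drawn from $Q$ and repeat.

For these fixed stopping probabilities, (10) is the linear recursion for the density of visits. Since steps are at least $c_{\min}$, it has only one solution that vanishes for $t<0$. So visits have density $a$ and stops have density $g$. Give a stop at $t$ the label $\alpha$ with probability $\nu'_\alpha\psi(t-t_\alpha)/g(t)$. A word with this label has depth within $\epsilon$ of $t_\alpha$.

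*The offset is nearly unbiased.* Let $\zeta=\int e^{-t}\psi(t)\,dt$, and let $\tilde a$ be the density of visits weighted by $e^{-\omega}/\zeta$. It satisfies the same linear recursion with $\tilde\psi$ in place of $\psi$. No stop occurs before $t_1$, so flatness gives

$$a/(1+3\delta)\le\tilde a\le(1+3\delta)a\tag{11}$$

on $[t_0,t_1]$. Beyond $t_1$, the terms $\lambda*\psi$ and $\lambda*\tilde\psi$ vanish. By (T2) and induction, (11) holds for all $t\ge t_0$.

Define the fractional number of words with label $\alpha$ by

$$\tilde N_\alpha=\mathbb E\big[e^{\text{depth}};\text{ label }\alpha\big]=\zeta\int e^t\,\nu'_\alpha\,\psi(t-t_\alpha)\frac{\tilde a(t)}{a(t)}\,dt.$$

For two independent offsets, $\zeta\int e^t\psi(t)\,dt=\mathbb E\cosh(\omega-\omega')\in[1,1+\epsilon^2]$. Hence

$$N_\alpha+Z\le\tilde N_\alpha\le(1+C\epsilon^2)(N_\alpha+Z).\tag{12}$$

*Rounding.* Split $\tilde N_\alpha$ into contributions $\tilde N(y_0,z,\alpha)$, according to the starting word $y_0\in W$ and the type $z$ of the appended letters. At most $Z$ pairs $(y_0,z)$ occur. Let $\operatorname{mult}(z)$ be the number of words of type $z$.

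Continue to append letters after the stop. The events "stop at $(y_0,z')$ and pass through $(y_0,z)$" are disjoint for different $z'\le z$. Dividing their probabilities by that of one word of class $(y_0,z)$ gives

$$\sum_{z'\le z}\sum_\alpha\tilde N(y_0,z',\alpha)\operatorname{mult}(z-z')\le\operatorname{mult}(z).$$

This remains true when every $\tilde N(y_0,z',\alpha)$ is rounded down. Choose the rounded numbers of words in order of increasing length. The terms with $z'\ne z$ count exactly the words of class $(y_0,z)$ that have an already chosen prefix. So the choice can always be kept prefix-free.

By (12), each label receives at least $N_\alpha$ words, and we keep exactly $N_\alpha$. Their depths are within $2\epsilon$ of $-\ln p_\alpha$.

Relative to $Q(W)$, the fractional words have total mass $|\nu'|\in[(1-C\delta)|\nu|,|\nu|+\delta^2]$. For label $\alpha$ we dropped at most $C\epsilon^2N_\alpha+2Z$ words, each of relative mass at most $2p_\alpha$. With (T3), this gives the bounds on the total mass. ∎

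## Appendix B: Proof of Lemma 2

Call a quantity *negligible* if it is $O_r(\epsilon^r)$ for every $r$. Fourier transforms use the kernel $e^{2\pi i\xi t}$. The standard derivative bound $|\chi^{(r)}|\le C^{r+1}r^{2r}$ gives

$$|\hat\psi(\xi)|,\ |\hat{\tilde\psi}(\xi)|\le C\exp\big(-\sqrt{\epsilon|\xi|}/C\big).$$

So frequencies above $\xi_1=\Lambda^3/\epsilon$ contribute negligibly to all integrals below.

Let $\bar\kappa$ be the average of $\kappa$ and the point mass at zero. Then $U=\frac12\sum_{j\ge0}\bar\kappa^{*j}$. Put $\|\xi\|_Q=\max_b\|\xi c_b\|$ and $\|\xi\|_P=\max_a\|\xi h_a\|$. Elementary bounds on the cosine give

$$|\hat{\bar\kappa}(\xi)|\le e^{-\|\xi\|_Q^2/C},\qquad|\hat\mu_1(\xi)|\le e^{-\|\xi\|_P^2/C}.\tag{13}$$

Fix a constant $\xi_0>0$ such that both $\|\xi\|_Q$ and $\|\xi\|_P$ are at least $|\xi|/C$ for $|\xi|\le\xi_0$.

*Step 1: a renewal estimate.* Let $\sigma$ be a measure on $[0,b]$ with $|\sigma|\le1$. Let the integer $\ell$ be at least a fixed positive power of $1/\epsilon$, and let $b,\ell\le\epsilon^{-O(1)}$. Suppose that $|\hat\sigma||\hat{\bar\kappa}|^\ell$ is negligible on $\xi_0\le|\xi|\le\xi_1$. We claim that $V*\sigma-|\sigma|$ and $\tilde V*\sigma-|\sigma|$ are negligible on $[b+2\ell c_{\max},\infty)$.

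The two proofs are identical, so we treat $V$. Put $g=\psi*\sigma*\bar\kappa^{*\ell}$ and $b'=b+\epsilon+\ell c_{\max}$. Then

$$U*\psi*\sigma=\tfrac12\sum_{j<\ell}\bar\kappa^{*j}*\psi*\sigma+U*g,\tag{14}$$

and the sum vanishes beyond $b'$. Let $E=U*g-|\sigma|/H$. Fourier inversion and (13) give $\sup|g^{(r)}|=O_r(\ell^{-r/2})$. Since $g$ is supported in $[0,b']$, we obtain $\sup|E^{(r)}|=O_r(b'\ell^{-r/2})$ for $r\ge1$.

Let $\phi(s)=\kappa((s,\infty))$ for $s\ge0$, and $\phi(s)=0$ otherwise. Then $\int\phi=H$. Also $U*\phi=1$ on $[0,\infty)$, because the cost of a growing word crosses each level exactly once. Hence $E^{(j)}*\phi=0$ beyond $b'$ for every $j$. So for $t>b'$, the function $E^{(j)}$ has a zero in $[t-c_{\max},t]$, and

$$|E^{(j)}(t)|\le c_{\max}\sup_{[t-c_{\max},t]}|E^{(j+1)}|.$$

Iterating gives $|E(t)|=O_r(b'\ell^{-r/2})$ for $t\ge b'+rc_{\max}$. Since $r$ is arbitrary, the claim follows.

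*Step 2: proof of (a).* Let $\xi_0\le|\xi|\le\xi_1$, and let $j$ be the integer nearest to $\xi c_m$. If $j=0$, then $\|\xi\|_Q\ge\xi_0c_m$. Otherwise $|j|\le C\xi_1$ and $\|jc_b/c_m\|\le C\|\xi\|_Q$ for all $b$. Regularity of the first vector in (3) then gives $\|\xi\|_Q^{m-1}\ge\epsilon\Lambda^{-m-3}/C$. In either case,

$$\|\xi\|_Q^2\ge\epsilon^{2/(m-1)}\Lambda^{-10}/C.$$

Apply Step 1 to the point mass at zero, with $\ell=\lceil\epsilon^{-2/(m-1)}\Lambda^{12}\rceil$. This proves (a) with $u_0=\lceil2\ell c_{\max}\rceil$.

*Step 3: a shorter source block.* Now put

$$L_0=\lceil\epsilon^{-2/(k-1)}\Lambda^{18}\rceil,\quad \ell=\lceil\sqrt{L_0}\rceil,\quad s_1=\Lambda/\sqrt{L_0},\quad s_2=\Lambda/\sqrt\ell,\quad R=2\sqrt{L_0}\Lambda.$$

We first show that

$$|\xi|\le2\xi_1,\quad \|\xi\|_P\le2s_1,\quad \|\xi c_1\|,\|\xi c_2\|\le s_2\quad\Longrightarrow\quad|\xi|\le Cs_1.\tag{15}$$

Let $j$ be the integer nearest to $\xi h_1$, and let $\theta\in\mathbb R^k$ be the second vector in (3). Since $s_1\le s_2$,

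$$|j|\prod_i\|j\theta_i\|\le C\xi_1s_1^{k-2}s_2^2\le C\Lambda^{12-8k}=o(\Lambda^{-k-1}).$$

Regularity forces $j=0$, which proves (15).

Let $F=V*\mu_{L_0}$. We claim that

$$F(t)\le\begin{cases}\text{negligible},&t\le L_0H_P-R,\\ 1+\text{negligible},&t\ge L_0H_P+R,\\ C\Lambda,&\text{for all }t.\end{cases}\tag{16}$$

Let $\sigma$ be the restriction of $\mu_{L_0}$ to $L_0H_P\pm R/2$. The omitted mass is negligible by Hoeffding's inequality, so (4) gives the first line. By (13) and (15), Step 1 applies to $\sigma$ and gives the second line.

For the third line, use (14). The function $g$ is supported in an interval of length $O(R)$, and $\sup g\le\int|\hat g|=O(L_0^{-1/2})$. Hence $U*g=O(\Lambda)$. The sum in (14) is at most

$$\int|\hat\psi\,\hat\sigma|\min\{\ell,C\|\xi\|_Q^{-2}\}\,d\xi.$$

Up to a negligible error, we may restrict the integral to $|\xi|\le\xi_1$ and $\|\xi\|_P\le s_1$. Cut the torus $\mathbb R^2/\mathbb Z^2$ into squares with side between $s_2/2$ and $s_2$. By (15), applied to differences, the remaining $\xi$ with $(\xi c_1,\xi c_2)$ in a given square have measure $O(s_1)$. There are $O(j+1)$ squares at distance between $js_2$ and $(j+1)s_2$ from zero. So the integral is at most

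$$Cs_1\Big(\ell+\sum_{1\le j\le1/s_2}\frac{j}{(js_2)^2}\Big)=O(\Lambda).$$

This proves (16).

*Step 4: proof of (b) and (c).* Put $L_2=\lceil L_0\Lambda^{10}\rceil$, $v_0=L_0+L_2$ and $S(t)=\mu_{L_2}((t,\infty))$. For all $t$,

$$S(t-4R)-S(t)\le\Lambda^{-2}S(t)+\text{negligible}.\tag{17}$$

To see this, let $t$ lie $x$ standard deviations above the mean. If $x>\Lambda$, the left side is negligible by Hoeffding's inequality.

For $x\le\Lambda$, we use Cramér's theorem [18, Ch. VIII]. It states that the standardized sum of $L_2$ bounded, non-constant iid variables exceeds $x\in[0,L_2^{1/6}]$ with probability

$$(1-\Phi(x))\big(1+O((1+x^3)/\sqrt{L_2})\big),$$

where $\Phi$ is the normal distribution function. For $x<0$, the Berry–Esseen theorem gives relative error $O(L_2^{-1/2})$. A shift by $4R$ changes $x$ by $O(\Lambda^{-4})$, and hence changes $1-\Phi(x)$ by a factor $1+O(\Lambda^{-3})$. This proves (17).

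For (b), put $t'=t-L_0H_P+R$. By (16),

$$V*\mu_{v_0}(t)=F*\mu_{L_2}(t)\le1-S(t')+C\Lambda\big(S(t'-2R)-S(t')\big)+\text{negligible}.$$

By (17), this exceeds one by at most a negligible amount.

For (c), note that $\Omega$ has length at most $R$, and put $t'=a-L_0H_P+2R$. Up to a negligible mass, $\mu_{v_0}|_\Omega$ is bounded by $\sigma*(\mu_{L_2}|_{(t'-4R,t']})$. So (16) and (17) give

$$V*(\mu_{v_0}|_\Omega)\le(C/\Lambda)S(t')+\text{negligible}.$$

Finally, $S(t')\le2\mu_{v_0}([a,\infty))$ because $|\sigma|\ge1/2$. ∎

## Appendix C: Completion of the Proof of Proposition 2

Call $x$ *good* if $|\Delta(x)|\le\epsilon_0$. We show that the good inputs have probability $o(1)$.

*Exceptional inputs.* For good $x$, we have $P(x)\le eQ(f(x))$ and $n/C\le|f(x)|\le Cn$. The codewords are prefix-free. So the probability that $X$ is good and $f(X)$ has a subword from a given list is at most $e$ times the probability that $Cn$ iid target letters have such a subword. We use this in two ways.

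1. Call a word *balanced* if, in each subword of any length $\ell$, every letter count is within $2\sqrt{\ell\ln n}$ of its mean. By Hoeffding's inequality and a union bound, we may assume that $x$ is balanced for $P$ and $f(x)$ for $Q$.
2. Fix a list of $e^{O(w)}$ words, where $w\ge\ln n$. For a large constant $C_2$, a union bound lets us assume that no listed word of length at least $C_2w$ occurs in $x$, or in $f(x)$.

Each assumption removes good inputs of total probability $o(1)$.

*Counting types.* Fix $w\in[\ln n,n]$, an integer $r=O(w)$ and a real number $s$. Consider balanced words $x''$ and $y''$ with

$$|x''|=r,\qquad|y''|=O(w),\qquad|c(y'')-\iota(x'')-s|\le\epsilon_0.$$

Put $R=\sqrt{w\ln n}$ and $d=k+m-2$. The type of $x''$ is determined up to $O(R)$ in each coordinate. Hence $c(y'')$ is determined up to $O(R)$. By balance, so are $|y''|$ and the type of $y''$.

For two different pairs of types, the values of $c-\iota$ thus differ by a nontrivial integer combination of $h_1,\dots,h_{k-1},c_1,\dots,c_m$ with coefficients $O(R)$. By regularity of the third vector in (3), they differ by at least $R^{-d}(\ln n)^{-2}/C$. Since $d/2+2\le k+m-1$, the number of pairs of types is at most

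$$\Gamma=1+C\epsilon_0\,w^{(k+m-2)/2}(\ln n)^{k+m-1}.\tag{18}$$

*The encoder.* Suppose the first term of (1) is the larger one, and let $w=\min\{u,n\}$. Then $\epsilon_0\le w^{-(m-1)/2}(\ln n)^{-k-m}$.

Write $x=x'x''$ with $|x''|=w$. Write $f(x)=y'y''$, where $y'$ is produced while $x'$ is read. If $w=n$, then $|y''|=O(w)$ for good $x$. Otherwise, $y''$ is determined by the state and $x''$, so it belongs to a list of at most $2^wk^w$ words. We may again assume that $|y''|=O(w)$.

Given $x'$, apply (18) with $s=\iota(x')-c(y')$. At most $\Gamma$ types of $x''$ remain, and each type has probability $O(w^{-(k-1)/2})$. So the remaining good inputs have probability

$$O\big(\Gamma w^{-(k-1)/2}\big)=O\big(w^{-(k-1)/2}+1/\ln n\big)=o(1).$$

*The decoder.* Suppose the second term of (1) is the larger one, and let $w=\min\{v,n\}$. Then $\epsilon_0\le w^{-(k-1)/2}(\ln n)^{-k-m}$.

List all words that the decoder can write, from any state, while reading at most $v$ letters. There are at most $2^vm^{v+1}$ of them. We may assume that none of length at least $C_2v$ occurs in $x$.

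Let $y'$ be the shortest prefix of $f(x)$ after which the decoder has written at least $n-3C_2v$ letters, and let $x'$ be what it has written. The possible words $y'$ form a prefix-free set, and $y'$ determines $x'$. Write $x=x'x''$ and $f(x)=y'y''$. Then $|x''|=O(w)$. We show that we may assume $|y''|=\Theta(w)$.

If $3C_2v\ge n$, then $y'$ is empty and this is clear. Otherwise, the last step before the split wrote fewer than $C_2v$ letters, so $|x''|>2C_2v$. Thus $x''$ is not on the list, and $|y''|>v$.

For the upper bound, note that all inputs whose codeword passes through $y'$ begin with $x'$. So the inputs with $P(x')<Q(y')/n$ have total probability at most $\sum_{y'}Q(y')/n\le1/n$. For the other good inputs,

$$c(y'')\le\iota(x'')+\ln n+1=O(w).$$

Given $y'$, (18) now leaves at most $\Gamma$ types of $y''$. The words of one type of length $\Theta(w)$ have total mass $O(w^{-(m-1)/2})$. Since $P(x)\le eQ(y')Q(y'')$, the remaining good inputs have probability at most

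$$e\sum_{y'}Q(y')\cdot O\big(\Gamma w^{-(m-1)/2}\big)=O\big(w^{-(m-1)/2}+1/\ln n\big)=o(1).\qquad∎$$

## References

[1] S. Baur and G. Böcherer, "Arithmetic distribution matching," arXiv:1408.3931, 2014.

[2] R. A. Amjad and G. Böcherer, "Fixed-to-variable length distribution matching," arXiv:1302.0019, 2013.

[3] Y. Liu, P. Huang, A. W. Bergman, and P. H. Siegel, "Rate-constrained shaping codes for structured sources," arXiv:2001.02748, 2020.

[4] K. Mehlhorn, "An efficient algorithm for constructing nearly optimal prefix codes," *IEEE Trans. Inf. Theory*, 1980.

[5] M. Golin and J. Li, "More efficient algorithms and analyses for unequal letter cost prefix-free coding," arXiv:0705.0253, 2007.

[6] G. Kramer, "Divergence scaling for distribution matching," arXiv:2105.00406, 2021.

[7] Y. Bugeaud, M. Drmota, and W. Szpankowski, "On the construction of (explicit) Khodak's code and its analysis," *IEEE Trans. Inf. Theory*, 2008.

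[8] O. Shayevitz, E. Meron, M. Feder, and R. Zamir, "Delay and redundancy in lossless source coding," *IEEE Trans. Inf. Theory*, 2014.

[9] I. H. Witten, R. M. Neal, and J. G. Cleary, "Arithmetic coding for data compression," *Commun. ACM*, 1987.

[10] H. Rost, "The stopping distributions of a Markov process," *Invent. Math.*, 1971.

[11] L. Carter and J. Gill, "Conjectures on uniquely decipherable codes," *IEEE Trans. Inf. Theory*, 1974.

[12] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, 1972.

[13] R. Blume-Kohout, S. Croke, and D. Gottesman, "Streaming universal distortion-free entanglement concentration," arXiv:0910.5952, 2009.

[14] H. Zhou and J. Bruck, "Streaming algorithms for optimal generation of random bits," arXiv:1209.0730, 2012.

[15] J. Duda, "Asymmetric numeral systems: entropy coding combining speed of Huffman coding with compression rate of arithmetic coding," arXiv:1311.2540, 2013.

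[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[17] M. Drmota, Y. A. Reznik, and W. Szpankowski, "Tunstall code, Khodak variations, and random walks," *IEEE Trans. Inf. Theory*, 2010.

[18] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.
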